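# Distributed Optimization without Constraint Violation over Time-Varying Digraphs: A Rank Condition and a Hitting-Time Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies convex problems with coupled equalities and inequalities over time-varying digraphs with doubly stochastic weights. Kim and Ahn treat them by exchanging right-hand side allocations, and they relax the local constraints during the exchange. We determine when this relaxation can be avoided and at what cost, for algorithms that know no bound on link outages. Every algorithm with feasible iterates reduces to a Laplacian exchange of allocations, whatever its messages and memory. Such an algorithm can converge for all costs if and only if the equality matrices satisfy one rank identity. When the identity holds, we give a method that sends one vector per round, is always feasible, and has a last-iterate objective gap of $O(1/k)$ for nonsmooth strongly convex costs. When it fails, keeping the violation below $\eta$ takes $\Theta(1/\eta)$ rounds. For dividing a budget, the optimal error is a hitting-time tail of the network's random walk, up to a time shift equal to the diameter.

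## I. Introduction

In economic dispatch and multiagent control, decisions are often applied while the optimization is still running, so the coupled constraints should hold at every iteration. A standard approach is right-hand side allocation, in which each agent holds a share of the resources and trades it with its neighbors. These methods either relax the local subproblems or keep them feasible.

The first group includes the method of [2] for random undirected graphs, which penalizes local violations. Kim and Ahn [1] consider time-varying digraphs. They move the allocations by $\gamma(I-W^k)\mathbf u$, where $W^k$ is doubly stochastic and $\mathbf u$ collects the local multipliers, and they treat each subproblem by an augmented Lagrangian. Their Remark 1 motivates relaxation by the difficulty of keeping the shares locally feasible while their sum stays fixed.

The second group goes back to the center-free algorithms of [3], extended to time-varying undirected graphs in [4]. Feasible scalar dispatch is treated in continuous time on a fixed balanced digraph in [5], and under link failures, with penalized local limits, in [6]. For several coupled constraints on a fixed undirected graph, the barrier methods of [7] reach a neighborhood of the optimum under rank or reachability conditions. Liu et al. [8] obtain exact convergence on such graphs for linear constraints under a local full-rank condition. They note that their feasibility guarantee is lost without it. These are sufficient conditions for particular methods. We know of no necessary condition or round lower bound that covers all feasible algorithms on time-varying digraphs.

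In this article, we ask whether the difficulty noted in [1] is an actual obstruction. The contributions are the following.

- First, every feasible algorithm reduces to an exchange $(I-W^k)\mathbf m$ in which each agent can absorb every other agent's message (Theorem 1).
- Second, a rank identity decides whether feasible convergence is possible. When it holds, one algorithm handles nonsmooth costs, nonlinear inequalities, and jointly connected digraphs. When it fails, we find the exact order of the tradeoff between violation and time (Theorems 2 and 3).
- Third, the minimax error for dividing a budget is governed by hitting times (Theorem 4). Even with all-to-all communication, accuracy $\delta$ takes about $N\ln(1/\delta)$ rounds.

The lower bounds use the indistinguishability method of the coordinated attack problem [9], and Theorem 2 is an analogue of the safety–liveness tradeoff in [10]. Lemma 1 is a variant of the Aczél–Wagner characterization of weighted means [11]. The algorithm uses smoothing by infimal convolution [12]. The upper bound in Theorem 4 uses the filling rule [13], also known as the divisible sandpile [14].

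Section II gives the model and the algorithm, Section III the results, and Section IV examples. Section V concludes.

*Notation*: Bold symbols stack the agents' vectors, and $N\times N$ matrices act on them blockwise. We write $e_i$ for the $i$th unit vector, $W_{i:}$ for the $i$th row of $W$, and $A^\dagger$ for the pseudoinverse. Let $J=\mathbf 1\mathbf 1^T/N$ and $\Pi=I-J$. Inequalities, minima, and $[\cdot]_+$ act entrywise. The set of doubly stochastic $N\times N$ matrices with positive diagonal is $\mathcal W$.

## II. Problem, Algorithm, and Assumptions

A network of $N\ge3$ agents solves
$$
\min_{\mathbf x}\ f(\mathbf x)=\sum_i f_i(x_i)\quad\text{s.t.}\quad \sum_i(A_ix_i-b_i)=0,\quad \sum_i g_i(x_i)\le0, \tag{1}
$$
where $A_i\in\mathbb R^{p\times d_i}$ and $g_i:\mathbb R^{d_i}\to\mathbb R^q$. The first three assumptions are those of [1] and hold throughout.

**Assumption 1 (Convexity).** Each $f_i:\mathbb R^{d_i}\to\mathbb R$ is $\mu$-strongly convex, and each component $g_{il}$ is convex.

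**Assumption 2 (Subgradient boundedness).** Each $g_{il}$ is $L_g$-Lipschitz.

**Assumption 3 (Slater's condition).** Some feasible $\tilde{\mathbf x}$ has $\sum_i g_i(\tilde x_i)<0$.

After adding constants of zero sum to the $b_i$ and the $g_i$, we may assume $A_i\tilde x_i=b_i$ and $g_i(\tilde x_i)<0$. The solution is $\mathbf x^*$, with value $f^*$.

Round $k\ge1$ uses a matrix $W^k\in\mathcal W$, and agent $i$ hears agent $j$ when $W^k_{ij}>0$.

**Assumption 4 (Joint connectivity).** There are $B\ge1$ and $\sigma<1$ with $\|W^{k+B}\cdots W^{k+1}-J\|\le\sigma$ for all $k\ge0$.

This holds if the positive weights are bounded below and the union of the graphs over every window of some fixed length is strongly connected [15].

For the lower bounds we allow unlimited communication. The constraints are public and the costs are private. The *view* of agent $i$ at time $0$ is $(i,f_i)$. Its view at time $k$ consists of the row $W^k_{i:}$ and the views at time $k-1$ of all agents it hears, itself included. An *algorithm* assigns a decision $x_i^k$ to each view and, for fixed costs, is Borel measurable in the weights.

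An algorithm is *$\eta$-feasible* if
$$
\Big\|\sum_i(A_ix_i^k-b_i)\Big\|\le\eta,\qquad \sum_i g_i(x_i^k)\le\eta\mathbf 1 \tag{2}
$$
for all $k$, all costs, and all sequences satisfying Assumption 4. It is *feasible* if this holds with $\eta=0$.

**Remark 1.** The algorithm is not told $B$. Any finite sequence in $\mathcal W$, continued by $J,J,\dots$, satisfies Assumption 4. Hence (2) must hold along every sequence in $\mathcal W$, including rounds with $W^k=I$.

In the model of [1], each graph is strongly connected but the weights may be arbitrarily small. The same conclusion holds there for decisions that are continuous in the weights, by letting $s\to0$ in $(1-s)W^k+sJ$. Some such hypothesis is needed: agents that can rely on a known delivery time can flood their costs and switch to $\mathbf x^*$ at an agreed round.

### A. Problem Reformulation

The cost of an allocation $(v,z)$ to agent $i$ is
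$$
h_i(v,z)=\min\{f_i(x): A_ix-b_i=v,\ g_i(x)\le z\}, \tag{3}
$$
with $h_i=+\infty$ if no such $x$ exists. Problem (1) amounts to minimizing $\sum_i h_i(\xi_i)$ subject to $\sum_i\xi_i=0$.

Let $R_i$ be the range of $A_i$, and let $R=\bigcap_iR_i$. The *rank condition* is
$$
\sum_i(\operatorname{rank}A_i-\dim R)=\operatorname{rank}[A_1\ \cdots\ A_N]-\dim R. \tag{4}
$$
It says that the subspaces $R_i/R$ are independent, or equivalently that
$$
\sum_iA_i\theta_i=0\quad\Longrightarrow\quad A_i\theta_i\in R\ \text{ for all } i. \tag{5}
$$
It holds, for example, when every $A_i$ has full row rank.

### B. Algorithm Development

A sender does not know who will hear it. Each agent therefore splits its allocation into a retained part and a tradable part, and the tradable part lies in a ball common to all agents.

We restrict the $h_i$ to a subspace $S$, let $\mathbb B$ be the closed ball of radius $r$ in $S$, and choose fractions $\varepsilon_k\in(0,1/2]$. There are two modes.

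*Exact mode.* Take $S=R\times\mathbb R^q$, nonincreasing $\varepsilon_k$, and $r>0$ such that
$$
r(1+L_g\|A_i^\dagger\|)\le-g_{il}(\tilde x_i)\quad\text{for all } i,l. \tag{6}
$$
For $(v,z)\in\mathbb B$, the point $\tilde x_i+A_i^\dagger v$ is then admissible in (3). Thus every $h_i$ is bounded on $\mathbb B$.

*Relaxed mode.* Given $\eta\in(0,1]$, take $S=(R_1+\dots+R_N)\times\mathbb R^q$, $r=1$, and $\varepsilon_k=\eta/(2N)$.

The tradable part is priced by
$$
\chi(t)=r-\sqrt{r^2-\|t\|^2}\ \text{ on }\mathbb B,\qquad \chi=+\infty\ \text{ elsewhere.}
$$

**Algorithm 1 (Feasible allocation exchange).** Set $\xi_i^0=0$. For $k=0,1,\dots$, agent $i$ performs three steps.

1. Split the allocation:
$$
(a_i^k,t_i^k)=\arg\min_{a,t\in S}\{(1-\varepsilon_k)h_i(a)+\varepsilon_k\chi(t):(1-\varepsilon_k)a+\varepsilon_kt=\xi_i^k\}. \tag{7}
$$
2. Let $x_i^k$ solve (3), at $\xi_i^k$ in exact mode and at $a_i^k$ in relaxed mode.
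3. Broadcast $t_i^k$ and update:
$$
\hat t_i^k=\sum_jW_{ij}^{k+1}t_j^k,\qquad \xi_i^{k+1}=\xi_i^k-\varepsilon_k(t_i^k-\hat t_i^k). \tag{8}
$$

**Remark 2.** An agent needs only its own data and the common parameters $S$, $r$, and $\varepsilon_k$. By (16) below, its message is $r\zeta/\sqrt{1+\|\zeta\|^2}$, where $\zeta$ is a subgradient of $h_i$. As in [1], only dual information is exchanged.

## III. Feasibility and Convergence Analysis

We begin with the rules that conserve a resource for all weights. Let $\Sigma_i$ be the set of probability vectors $w$ with $w_i>0$, and let $o=\mathbf 1/N$. For $w\in\Sigma_i$, let $U(i,w)$ have row $i$ equal to $w$ and every other row equal to
$$
\frac{\mathbf 1-w}{N-1}=o-\frac{w-o}{N-1}.
$$
Then $U(i,w)\in\mathcal W$.

**Lemma 1 (Conservation forces a Laplacian).** Let $F_i:\Sigma_i\to\mathbb R^p$ be Borel functions with $\sum_iF_i(W_{i:})=0$ for all $W\in\mathcal W$. Then there are $m_1,\dots,m_N\in\mathbb R^p$, unique up to a common translation, such that
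$$
F_i(w)=F_i(e_i)-m_i+\sum_jw_jm_j\quad\text{for all } i \text{ and } w\in\Sigma_i.
$$

*Proof.* Put $G_i(\delta)=F_i(o+\delta)-F_i(o)$. For distinct $i,l,s$ and small $\delta,\delta'\perp\mathbf 1$, perturbing three rows of $J$ gives
$$
G_i(\delta)+G_l(\delta')+G_s(-\delta-\delta')=0.
$$
Taking $\delta'=0$ shows that $G_i(\delta)=-G_s(-\delta)$ whenever $i\ne s$. Since $N\ge3$, all the $G_i$ agree near $0$, and their common value is additive there. By fact (P1) of Appendix I, it equals $\sum_j\delta_jm_j$ near $0$. The $m_j$ are unique up to a common translation.

Subtract this linear map from each $G_i$. The remainders $\tilde G_i$ vanish near $0$ and satisfy $\sum_i\tilde G_i(W_{i:}-o)=0$. Taking $W=U(i,o+\delta)$ gives
$$
\tilde G_i(\delta)=-\sum_{s\ne i}\tilde G_s\big(-\delta/(N-1)\big).
$$
So if all remainders vanish within some radius, they vanish within $N-1$ times that radius. Hence they vanish on their whole domains. ∎

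Let $V_i$ be the closure of the set of values of $A_ix_i-b_i$ over the feasible points of (1).

**Theorem 1 (Normal form).** Fix a feasible algorithm and a horizon $K$. There are a zero-sum vector $\mathbf v^{[0]}$ and vectors $\mathbf m^1,\dots,\mathbf m^K$ such that the recursion
$$
\mathbf v^{[k]}=\mathbf v^{[k-1]}-(I-W^k)\mathbf m^k \tag{9}
$$
ends at $v_i^{[K]}=A_ix_i^K-b_i$ and satisfies
$$
v_i^{[k-1]}-m_i^k+m_j^k\in V_i\quad\text{for all } i,j,k. \tag{10}
$$
The vector $\mathbf v^{[0]}$ depends on neither the costs nor the weights. For fixed costs, $\mathbf m^k$ is a Borel function of $W^1,\dots,W^{k-1}$.

*Proof.* Define $v_i^{[k]}$ as the value of $A_ix_i^K-b_i$ on the sequence $(W^1,\dots,W^k,I,\dots,I)$ of length $K$.

For $k=0$, no agent hears another. Changing $f_i$ alone leaves all other outputs fixed, so by the equality constraint it leaves $v_i^{[0]}$ fixed too. Thus $\mathbf v^{[0]}$ is independent of the costs.

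For $k\ge1$, consider $(W^1,\dots,W^{k-1},W,I,\dots,I)$ with $W\in\mathcal W$ variable. The final view of agent $i$ depends on $W$ only through $W_{i:}$. We can therefore write $A_ix_i^K-b_i=F_i(W_{i:})$, and Remark 1 shows that Lemma 1 applies.

Since $F_i(e_i)=v_i^{[k-1]}$ and $F_i(W^k_{i:})=v_i^{[k]}$, we obtain (9). Letting $w\to e_j$ in $F_i(w)\in V_i$ gives (10). With the normalization $m_1^k=0$, each $m_j^k$ is a fixed linear combination of values of $F_1$, hence Borel. ∎

**Remark 3.** Recursion (9) has the form of the allocation update in [1]. If decisions do not change in rounds with $W^k=I$, it describes the actual iterates.

By (10), $m_j^k-m_i^k\in V_l-V_l$ for *every* agent $l$. Consequently,
$$
v_i^{[K]}-v_i^{[0]}\in R,\qquad \|v_i^{[K]}-v_i^{[0]}\|\le K\min_l\operatorname{diam}V_l. \tag{11}
$$
Only resources that all agents can handle respond to the costs, and the agent with the smallest capacity limits everyone's speed.

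**Theorem 2 (Violation and time).** Suppose that (4) fails. There are two quadratic cost profiles, an agent $i$, and $D>0$ with the following property. For every $\eta$-feasible algorithm, every sequence in $\mathcal W$, and every $K$, one of the two profiles has
$$
\|\mathbf x^K-\mathbf x^*\|\ge\frac{D-(8K+2)\eta}{2\|A_i\|}. \tag{12}
$$

*Proof.* By (5), there are $\boldsymbol\theta$ and $i\neq l$ with $\sum_sA_s\theta_s=0$ and $A_i\theta_i\notin R_l$. Scale $\boldsymbol\theta$ so that $\tilde{\mathbf x}+\boldsymbol\theta$ is feasible. Take the profiles $\frac\mu2\|x_s-\tilde x_s\|^2$ and $\frac\mu2\|x_s-\tilde x_s-\theta_s\|^2$, whose solutions differ by $\boldsymbol\theta$. Let $P$ be the orthogonal projection onto $R_l^\perp$, and put $D=\|PA_i\theta_i\|$.

Define $\mathbf v^{[k]}$ and $F_s$ as in the preceding proof. Now $\|\sum_sF_s(W_{s:})\|\le\eta$ for all $W\in\mathcal W$, and $PF_l=0$. In $U(i,w)$, replace row $i$ by $o$ and row $l$ by
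$$
\frac{\mathbf 1-w}{N-1}+w-o=\frac{\mathbf 1}{N(N-1)}+\frac{N-2}{N-1}\,w.
$$
The result lies in $\mathcal W$. Comparing the two matrices gives $\|P(F_i(w)-F_i(o))\|\le2\eta$. Using this for $w=W^k_{i:}$ and for $w=e_i$, we get
$$
\|P(v_i^{[k]}-v_i^{[k-1]})\|\le4\eta.
$$

The vector $v_i^{[0]}$ depends only on $f_i$. Changing $f_i$ alone shows that it differs by at most $2\eta$ between the profiles. Hence the two values of $PA_ix_i^K$ differ by at most $(8K+2)\eta$, while the two values of $PA_ix_i^*$ differ by $D$. The triangle inequality gives (12). ∎

**Remark 4.** Requiring (2) only for symmetric weights does not remove the obstruction. The bound then holds along every sequence of stars centered at $l$. Indeed, moving the weight of the edge $\{i,l\}$ to the diagonal changes only rows $i$ and $l$, and it turns row $i$ into $e_i$.

The next theorem gives the matching positive results.

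**Theorem 3 (Convergence).** Let Assumption 4 hold.

(a) Suppose that (4) holds. In exact mode, Algorithm 1 is feasible, and $\mathbf x^k\to\mathbf x^*$ whenever $\varepsilon_k\to0$ and $\sum_k\varepsilon_k=\infty$. Moreover, there is $\beta_0>0$, depending only on the problem, $r$, $B$, and $\sigma$, such that
$$
\tfrac\mu2\|\mathbf x^k-\mathbf x^*\|^2\le f(\mathbf x^k)-f^*=O(\varepsilon_k)
$$
if $1/\varepsilon_{k+1}-1/\varepsilon_k\le\beta_0$ for all large $k$.

(b) Whether or not (4) holds, the relaxed mode is $\eta$-feasible and
$$
\|\mathbf x^k-\mathbf x^*\|^2\le C'(e^{-c'\eta k}+\eta),
$$
where $C',c'>0$ are independent of $\eta$ and $k$.

The proof is in Appendix II.

**Remark 5.** The choice $\varepsilon_k=1/(2+\beta k)$ converges for every $\beta>0$ and gives $O(1/k)$ for $\beta\le\beta_0$. The choice $\varepsilon_k=1/(2+k/\ln(k+3))$ gives $O(\log k/k)$ without knowledge of $\beta_0$.

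Together, Theorems 2 and 3 show that **a feasible algorithm converging for all costs exists if and only if (4) holds**. If (4) fails, the least number of rounds needed to reach a fixed small accuracy on the two profiles is $\Theta(1/\eta)$ as $\eta\to0$. This holds on every sequence satisfying Assumption 4.

Feasibility also has a price when (4) holds. Consider the budget problem
$$
\min\sum_if_i(x_i)\quad\text{s.t.}\quad\sum_ix_i=1,\quad x_i\ge0, \tag{13}
$$
which is (1) with $A_i=1$, $b_i=1/N$, and $g_i(x)=-xe_i$.

Let $W\in\mathcal W$ have a strongly connected graph of diameter $\ell$. Let $T_j\ge0$ be the time at which the Markov chain with transition matrix $W^T$ first visits $j$. Define
$$
\tau_W(K)=\min_\alpha\max_j\mathbb P_\alpha(T_j>K),\qquad
\mathcal E_W(K)=\inf_{\text{feasible algorithms}}\ \sup_{\text{costs}}\ \tfrac12\|\mathbf x^K-\mathbf x^*\|_1.
$$
Here $\alpha$ ranges over initial distributions, and the error is measured on the constant sequence $W,W,\dots$.

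**Theorem 4 (Hitting-time law).** For every $K\ge\ell$,
$$
\tau_W(K)\le\mathcal E_W(K)\le\tau_W(K-\ell). \tag{14}
$$
The lower bound holds for all $K\ge0$. It also holds for the expected error when the $W^k$ are independent with mean $W$.

*Proof.* For the lower bound, apply Theorem 1 and put $\mathbf x^{[k]}=\mathbf v^{[k]}+o$. The distribution $\alpha=\mathbf x^{[0]}$ is independent of the costs. Translate $\mathbf m^k$ so that its least entry is zero. Then (9) and (10) give
$$
0\le\mathbf m^k\le\mathbf x^{[k-1]},\qquad \mathbf x^{[k]}=(\mathbf x^{[k-1]}-\mathbf m^k)+W\mathbf m^k.
$$
Fix $j$ and let $\pi^n_i=\mathbb P_i(T_j>n)$. We have $\pi^{n+1}\le\pi^n$ and $\pi^{n+1}\le W^T\pi^n$, so
$$
\langle\pi^n,\mathbf x^{[k]}\rangle\ge\langle\pi^{n+1},\mathbf x^{[k-1]}\rangle.
$$
Iterating gives $1-x_j^K\ge\mathbb P_\alpha(T_j>K)$. For $f(\mathbf x)=\frac\mu2\|\mathbf x-e_j\|^2$, the left side is the error. Maximizing over $j$ proves the bound. For random weights, the same steps hold in conditional expectation, because $\mathbf m^k$ depends only on earlier rounds.

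For the upper bound, start from a distribution $\alpha$ attaining $\tau_W(K-\ell)$ and use
$$
\mathbf x^{k+1}=\mathbf x^k-(I-W^{k+1})\mathbf m^{k+1}.
$$
Agent $i$ takes $m_i^{k+1}=[x_i^k-x_i^*]_+$ if $k\ge\ell$ and its view contains all the costs. Otherwise it takes $m_i^{k+1}=0$. This algorithm is feasible on every sequence.

On the constant sequence, every agent knows all the costs at time $\ell$, and $\mathbf x^\ell=\alpha$. For $k\ge\ell$ we then have
$$
\|\mathbf m^{k+1}\|_1=\tfrac12\|\mathbf x^k-\mathbf x^*\|_1,\qquad \mathbf m^{k+2}\le W\mathbf m^{k+1}.
$$
If $\mathbf x^K\ne\mathbf x^*$, some $j$ has $x_j^K<x_j^*$. The inequality $x_j^k\ge x_j^*$ persists once it holds, so $m_j^{k+1}=0$ for all $k\le K$. By induction, $\mathbf m^{K+1}$ is bounded entrywise by the law after $K-\ell$ steps of the chain started from $\alpha$ and killed at $j$. This law has mass $\mathbb P_\alpha(T_j>K-\ell)\le\tau_W(K-\ell)$. ∎

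**Remark 6.** None of these proofs uses [1, Theorem 1], which needs a further hypothesis. Take $f_i(x)=x^2/2$, the single constraint $\sum_ix_i=0$, and the directed three-cycle with edge and self-loop weights $1/2$. With penalty $\rho$ and $\gamma=1/\rho$, the multiplier mode of [1] for the eigenvalue $w=\frac12e^{\mathrm i\pi/3}$ has characteristic polynomial
$$
(1+\rho)z^2-(\rho+2w)z+w.
$$
At $\rho=0$ one root has modulus about $1.07$, so that iteration is unstable for all small $\rho$.

## IV. Numerical Examples

The values below follow from the theorems and involve no simulation.

*The test problem of [1].* Here $N=20$, $p=25$, and $d_i\le5$. For generic $A_i$ we have $R=\{0\}$, and (4) fails when $\sum_id_i>25$. Theorems 1 and 2 do not use Assumption 2, so they allow the quadratic inequality in that problem. Since the $A_i$ are injective, (11) shows that the decisions of a feasible algorithm cannot depend on the costs at all.

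*All-to-all communication.* For (13) with $W=J$, we have $\ell=1$ and $\tau_J(K)=(1-1/N)^{K+1}$. With $N=1000$, an error of $0.01$ requires at least 4602 rounds, and 4603 suffice. Without the feasibility requirement, one round suffices.

*Random directed rings.* Let each round use an independent uniformly random directed cycle through all agents, with edge and self-loop weights $1/2$. Averaging at least halves the mean-square disagreement in each round. Yet every feasible algorithm for (13) has worst-case expected error at least
$$
\Big(1-\frac1N\Big)\Big(1-\frac1{2(N-1)}\Big)^K.
$$

## V. Conclusion

On time-varying digraphs with no known bound on outages, relaxation can be avoided exactly when the rank condition (4) holds. Otherwise, the time required is inversely proportional to the permitted violation. For dividing a budget, the best feasible algorithm runs at the speed set by hitting times.

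We do not claim that the $O(1/k)$ rate of Algorithm 1 is optimal. The exact criterion when all links lie in a known sparse digraph also remains open.

## Appendix I. Preliminaries for Proofs

### A. Additive Functions

**(P1)** A Borel map that is additive near the origin of a Euclidean space is linear near the origin. Indeed, the formula $G(\delta)=2^nG(2^{-n}\delta)$, with $n$ large, extends it to a Borel additive map, and such maps are linear [16].

### B. Convex Analysis

The next three facts are standard [17].

**(P2)** If two proper convex functions are finite at a point where one of them is continuous, the subdifferential of their sum is the sum of their subdifferentials.

**(P3)** If $\bar x$ minimizes a $\kappa$-strongly convex function $\phi$ over a convex set, then on that set
$$
\phi(x)\ge\phi(\bar x)+\tfrac\kappa2\|x-\bar x\|^2. \tag{15}
$$

**(P4)** Under Assumptions 1 and 3, problem (1) has a Lagrange multiplier $\lambda^*\in\mathbb R^p\times\mathbb R^q_+$.

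Each $h_i$ is convex and finite at $0$. It is lower semicontinuous because $f_i$ has compact sublevel sets.

On the open ball, $\nabla\chi(t)=t/\sqrt{r^2-\|t\|^2}$ and $\nabla^2\chi\succeq I/r$. On the boundary sphere, $\chi$ has no subgradient. All subgradients are taken within $S$.

Finally, $\psi_i(x)=(A_ix-b_i,g_i(x))$ is $\sqrt{\mu L}$-Lipschitz, where $L=\max_i(\|A_i\|^2+qL_g^2)/\mu$.

## Appendix II. Proof of Theorem 3

We treat both modes together. After checking feasibility, we show that a potential decreases in proportion to the disagreement of the messages. We then bound the optimality gap by that disagreement. By adding constants, we may assume $f_i\ge0$.

### A. Establishing feasibility

We claim that $\xi_i^k=(1-\varepsilon_k)a+\varepsilon_kt$ for some $a\in\operatorname{dom}h_i$ and $\|t\|<r$. For $k=0$, take $a=t=0$.

Suppose the claim holds at $k$. After eliminating $a$, the objective in (7) is a proper, lower semicontinuous, $(\varepsilon_k/r)$-strongly convex function of $t$. It has a unique minimizer, and (P2) gives
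$$
\|t_i^k\|<r,\qquad \zeta_i^k:=\nabla\chi(t_i^k)\in\partial h_i(a_i^k). \tag{16}
$$
Hence $\|\hat t_i^k\|<r$. Define $\hat a_i^k$ by
$$
(1-\varepsilon_{k+1})\hat a_i^k=(1-\varepsilon_k)a_i^k+(\varepsilon_k-\varepsilon_{k+1})\hat t_i^k. \tag{17}
$$
Then $\xi_i^{k+1}=(1-\varepsilon_{k+1})\hat a_i^k+\varepsilon_{k+1}\hat t_i^k$. In exact mode, $\hat a_i^k$ is a convex combination of points of $\operatorname{dom}h_i$. In relaxed mode it equals $a_i^k$. This proves the claim.

Double stochasticity gives $\sum_i\xi_i^k=0$, and therefore
$$
\sum_ia_i^k=-\frac{\varepsilon_k}{1-\varepsilon_k}\sum_it_i^k,\qquad\Big\|\sum_ia_i^k\Big\|\le2Nr\varepsilon_k. \tag{18}
$$
In exact mode, $\xi_i^k\in\operatorname{dom}h_i$ by convexity, so $\mathbf x^k$ is feasible. In relaxed mode, (18) gives (2).

### B. Deriving the descent inequality

Choose $M$ with $h_i\le M$ on $\mathbb B$ in exact mode, and $h_i(0)\le M$ in relaxed mode, for all $i$. Define
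$$
\Phi_k=\sum_i\big[(1-\varepsilon_k)h_i(a_i^k)+\varepsilon_k(M+\chi(t_i^k))\big].
$$
The candidate $a=t=0$ gives $\Phi_0\le NM$.

Put $\boldsymbol\nu^k=\mathbf t^{k+1}-\hat{\mathbf t}^k$. Apply (15) to the split at time $k+1$, and then use convexity of $h_i$ in (17):
$$
\begin{aligned}
\Phi_{k+1}+\frac{\varepsilon_{k+1}}{2r}\|\boldsymbol\nu^k\|^2
&\le\sum_i\big[(1-\varepsilon_{k+1})h_i(\hat a_i^k)+\varepsilon_{k+1}(M+\chi(\hat t_i^k))\big]\\
&\le\sum_i\big[(1-\varepsilon_k)h_i(a_i^k)+\varepsilon_k(M+\chi(\hat t_i^k))\big]\\
&\le\Phi_k-\frac{\varepsilon_k}{2r}\big(\|\mathbf t^k\|^2-\|\hat{\mathbf t}^k\|^2\big).
\end{aligned}
$$
The last step uses double stochasticity and Jensen's inequality for $\chi-\|\cdot\|^2/(2r)$. With $Q_k=(I-(W^{k+1})^TW^{k+1})^{1/2}$, this yields
$$
\Phi_k-\Phi_{k+1}\ge\frac{\varepsilon_{k+1}}{2r}\big(\|Q_k\mathbf t^k\|^2+\|\boldsymbol\nu^k\|^2\big). \tag{19}
$$

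Fix $k$, and set $\tilde{\mathbf t}^k=\mathbf t^k$ and $\tilde{\mathbf t}^{j+1}=W^{j+1}\tilde{\mathbf t}^j$. Let $j$ and $l$ range over $k,\dots,k+B-1$. Since $\|W^{j+1}\|\le1$, we have $\|\tilde{\mathbf t}^j-\mathbf t^j\|^2\le B\sum_l\|\boldsymbol\nu^l\|^2$. Assumption 4 and $\|Q_j\|\le1$ give
$$
\begin{aligned}
(1-\sigma^2)\|\Pi\mathbf t^k\|^2&\le\|\tilde{\mathbf t}^k\|^2-\|\tilde{\mathbf t}^{k+B}\|^2=\sum_j\|Q_j\tilde{\mathbf t}^j\|^2\\
&\le2\sum_j\|Q_j\mathbf t^j\|^2+2B^2\sum_j\|\boldsymbol\nu^j\|^2.
\end{aligned}
$$
Summing (19) over the window, we obtain
$$
\Phi_k-\Phi_{k+B}\ge\frac{1-\sigma^2}{4rB^2}\,\varepsilon_{k+B}\|\Pi\mathbf t^k\|^2. \tag{20}
$$

### C. Bounding the optimality gap

We show that
$$
\Phi_k-f^*\le C\big(\|\Pi\mathbf t^k\|^2+\varepsilon_k\big). \tag{21}
$$
All constants in this subsection depend only on the problem, the mode, and $r$. We drop the index $k$.

*1) The allocations are bounded.* We have
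$$
(1-\varepsilon)\sum_ih_i(a_i)+\varepsilon NM\le\Phi\le NM.
$$
This gives first $\sum_ih_i(a_i)\le NM$ and then $\sum_ih_i(a_i)\le\Phi$. Hence the solutions $\bar x_i$ of (3) at $a_i=(v_i,z_i)$ are bounded. So $v_i=A_i\bar x_i-b_i$ is bounded, and $z_i\ge g_i(\bar x_i)$ is bounded below. By (18), $z_i$ is also bounded above.

*2) Messages near agreement stay away from the sphere.* There are $r_0,M_0>0$ such that every $w\in S$ with $\|w\|\le r_0$ can be written as $\sum_is_i$, with $s_i\in S$, $\|s_i\|\le M_0$, and $h_i(s_i)\le M_0$. In exact mode, take $s_i=w/N$. In relaxed mode, for $w=(v,z)$ take $\boldsymbol\theta=[A_1\cdots A_N]^\dagger v$ and $s_i=(A_i\theta_i,z/N)$. The point $\tilde x_i+\theta_i$ is admissible in (3) at $s_i$ when $r_0$ is small.

Let $\bar t$ be the mean of the $t_i$, and take $w=r_0\bar t/r$. By (16), $\langle\zeta_i,s_i-a_i\rangle\le M_0$, that is,
$$
\langle t_i,s_i-a_i\rangle\le M_0\sqrt{r^2-\|t_i\|^2}.
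$$
Sum over $i$ and write $t_i=\bar t+(t_i-\bar t)$. Since $\langle\bar t,\sum_ia_i\rangle\le0$ by (18), and the $s_i-a_i$ are bounded,
$$
\frac{r_0}{r}\|\bar t\|^2\le M_0\sum_i\sqrt{r^2-\|t_i\|^2}+C_1\|\Pi\mathbf t\|.
$$
This inequality defines a compact subset of $\mathbb B^N$. That subset contains no point with $\Pi\mathbf t=0$ and $\max_i\|t_i\|=r$. Hence there are $\delta_0>0$ and $r_1<r$ such that
$$
\|\Pi\mathbf t\|\le\delta_0\quad\Longrightarrow\quad\max_i\|t_i\|\le r_1. \tag{22}
$$

*3) Multiplier disagreement bounds the gap.* Write $\lambda_i=-\zeta_i=(u_i,y_i)$. Since $h_i$ is nonincreasing in $z$, we have $y_i\ge0$.

The affine set $X_i=\{x:\psi_i(x)\in S\}$ contains $\bar x_i$. It also contains $x_i^*$: in exact mode this follows from (5) with $\boldsymbol\theta=\mathbf x^*-\tilde{\mathbf x}$, and in relaxed mode $X_i=\mathbb R^{d_i}$. For $x\in X_i$, (16) gives
$$
f_i(x)\ge h_i(\psi_i(x))\ge f_i(\bar x_i)-\langle\lambda_i,\psi_i(x)-a_i\rangle.
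$$
Taking $x=\bar x_i$ and using $g_i(\bar x_i)\le z_i$ shows that $\langle y_i,g_i(\bar x_i)-z_i\rangle=0$. Hence $\bar x_i$ minimizes $f_i+\langle\lambda_i,\psi_i\rangle$ over $X_i$, and (15) gives
$$
f_i(\bar x_i)-f_i(x_i^*)\le\langle\lambda_i,\psi_i(x_i^*)-\psi_i(\bar x_i)\rangle-\tfrac\mu2\|\bar x_i-x_i^*\|^2. \tag{23}
$$

Choose the common multiplier $\lambda=(u_1,\min_jy_j)$. The entrywise minimum preserves every agent's complementary slackness, so $\langle\lambda,\psi_i(\bar x_i)\rangle=\langle\lambda,a_i\rangle$. Feasibility of $\mathbf x^*$ gives $\langle\lambda,\sum_i\psi_i(x_i^*)\rangle\le0$.

Now sum (23), split $\lambda_i=\lambda+(\lambda_i-\lambda)$, and apply Young's inequality and (18):
$$
\begin{aligned}
\sum_ih_i(a_i)-f^*&\le\frac L2\sum_i\|\lambda_i-\lambda\|^2-\Big\langle\lambda,\sum_ia_i\Big\rangle\\
&\le\frac L2\sum_{i,j}\|\zeta_i-\zeta_j\|^2+2Nr\varepsilon\|\lambda\|.
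\end{aligned} \tag{24}
$$
The second line uses the fact that each entry of $\lambda$ equals the corresponding entry of some $\lambda_j$.

On the ball of radius $r_1$, the map $\nabla\chi$ is bounded and Lipschitz. If $\|\Pi\mathbf t\|\le\delta_0$, then (21) follows from (22), (24), and $\Phi\le\sum_ih_i(a_i)+\varepsilon N(M+r)$. Otherwise it follows from
$$
\Phi-f^*\le NM\le NM\|\Pi\mathbf t\|^2/\delta_0^2.
$$

### D. Obtaining the rates

Let $\Delta_k=\Phi_k-f^*$, which is nonincreasing by (19). Set $c=\min\{1,(1-\sigma^2)/(4rB^2C)\}$. Then (20) and (21) give
$$
\Delta_{k+B}\le\Delta_k-c\,\varepsilon_{k+B}(\Delta_k-C\varepsilon_k). \tag{25}
$$

*Exact mode.* Convexity gives $f(\mathbf x^k)=\sum_ih_i(\xi_i^k)\le\Phi_k$. By feasibility and (15),
$$
\tfrac\mu2\|\mathbf x^k-\mathbf x^*\|^2\le f(\mathbf x^k)-f^*\le\Delta_k.
$$
Suppose $\varepsilon_k\to0$ and $\sum_k\varepsilon_k=\infty$. Monotonicity gives $\sum_j\varepsilon_{jB}=\infty$, so (25) excludes a positive limit of $\Delta_k$. This proves convergence.

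For the rate, set $\beta_0=c/(2B)$ and $E_k=\Delta_k/\varepsilon_k$. For large $k$ we have $1/\varepsilon_{k+B}\le1/\varepsilon_k+c/2$. Dividing (25) by $\varepsilon_{k+B}$ gives
$$
E_{k+B}\le\Big(1-\frac{c\varepsilon_k}2\Big)E_k+\frac{c\varepsilon_k}2\cdot2C\le\max\{E_k,2C\}.
$$
Thus $\Delta_k=O(\varepsilon_k)$, which proves (a).

*Relaxed mode.* With $\varepsilon=\eta/(2N)$, inequality (25) and monotonicity give
$$
\Delta_k\le NMe^{-c\varepsilon\lfloor k/B\rfloor}+C\varepsilon.
$$
Here $f(\mathbf x^k)=\sum_ih_i(a_i^k)\le\Phi_k$. Apply (15) to the Lagrangian with the multiplier $\lambda^*$ of (P4), and use (18):
$$
\tfrac\mu2\|\mathbf x^k-\mathbf x^*\|^2\le f(\mathbf x^k)-f^*+\Big\langle\lambda^*,\sum_ia_i^k\Big\rangle\le\Delta_k+\|\lambda^*\|\eta.
$$
This proves (b). ∎
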